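\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{caption}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\M}{\mathbf{M}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\title{The Optimal Cost of Exact Matrix Completion\\ with Random Heterogeneous Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that each entry of an $n\times n$ matrix of fixed rank $r$ has its own observation cost.
We determine the least cost of exact recovery, over all adaptive algorithms, when the costs are arbitrary weights of bounded ratio multiplied by independent uniform random factors.
For every real or complex matrix with sparsity number $o(n)$, this cost equals, up to $o(1)$, the value of an assignment problem that does not involve the matrix.
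For uniform random costs it converges to an explicit constant $\gamma_r$, which extends Frieze's $\zeta(3)$ theorem from rank one to every rank. Two-stage algorithms pay $\Omega(n)$.
Over the complex numbers, the limit is $\gamma_r$ if and only if the sparsity number is $o(n)$.
The algorithm that approaches the optimum has to solve polynomial equations. A second algorithm runs in polynomial time and is within a constant factor of the optimum on every incoherent matrix.
\end{abstract}

\section{Introduction}

A low-rank matrix can often be recovered from a small part of its entries.
Cand\`es and Recht \cite{cr} proved that nuclear norm minimization does this for incoherent matrices and uniformly sampled entries.
A long line of work, including \cite{kmo}, improved the number of samples, which has now reached the optimal order $\mu nr\log n$ for coherence $\mu$ \cite{hariri,yan}.
A separate line asks which sets of entries determine a generic matrix at all, and connects the problem with rigidity theory \cite{sc,ktt}.

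Adaptive sampling needs fewer entries and weaker assumptions \cite{ks,bz,rct}.
In particular, coherence can be replaced by the \emph{sparsity number} \cite{rp}, the largest number of zeros in a nonzero vector of the column space.

Ramazanli \cite{ram} observed that entries need not be equally expensive, and asked for recovery at the least total cost when entry $ij$ costs $\chi_{ij}$.
His algorithm is within a factor $2$ of the best \emph{two-stage} algorithm, which reads some complete rows and then some complete columns.
This leaves open how cheap recovery can be without that restriction.
Every correct algorithm pays at least the value $\OPT(\M,\chi)$ of the problem
\begin{align*}
\text{minimize}\quad & \chi(\Omega)=\textstyle\sum_{ij\in\Omega}\chi_{ij}\\
\text{subject to}\quad & \M\text{ is the only matrix of rank at most $r$ with the entries }\M_{ij},\ ij\in\Omega .
\end{align*}
This is the cheapest certificate in the sense of priced information \cite{charikar}. The set $\Omega$ may be chosen with full knowledge of $\M$.

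We solve this problem asymptotically for costs of the form
\begin{equation}\label{eq:model}
\chi_{ij}=w_{ij}\,\xi_{ij},\qquad \xi_{ij}\text{ independent and uniform on }[0,1],\qquad 1\le w_{ij}\le K .
\end{equation}
The weights $w_{ij}$ are arbitrary and may depend on $\xi$. The algorithm is told both.
Let $A(\chi)$ be the least cost of giving each row and each column $r$ of its own entries, no entry being given twice.
For fixed $r$ and $K$ we prove the following.
\begin{itemize}
\item For every matrix whose row and column spaces have sparsity number $o(n)$, with high probability $\OPT(\M,\chi)=A(\chi)+o(1)$. For each $\eps>0$, an algorithm that does not know $\M$ pays at most $\eps$ more (Theorem~\ref{thm:main}).
\item If all weights are $1$, this cost converges to an explicit constant $\gamma_r$, with $\gamma_1=2\zeta(3)$ and $\gamma_2=8.3408\ldots$. Over $\mathbb C$ the condition on the sparsity number is also necessary (Theorem~\ref{thm:limit}).
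\item A polynomial-time algorithm pays $O(1)$, and is within a constant factor of $\OPT$, whenever the sparsity number is at most $\delta n$ for a fixed $\delta<1$ (Corollary~\ref{cor:poly}).
\end{itemize}
For comparison, a single complete row costs at least $(1/2-o(1))n$. So every two-stage algorithm is a factor $\Omega(n)$ away from the optimum.

For a rank-one matrix without zero entries, $\OPT$ is the cost of a minimum spanning tree of $K_{n,n}$, and the limit $2\zeta(3)$ is the bipartite form of Frieze's theorem \cite{frieze,fm}.
For higher rank, the closest result is due to Peled \cite{peled}. He found the asymptotic rank of the generic $d$-dimensional rigidity matroid of a sparse random graph, and showed that its phase transition occurs at the $d$-orientability threshold.
That result concerns linearized equations at a generic point. Our problem differs in three ways.
The matrix need not be generic.
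All other completions must be excluded, including distant ones, with almost no entries to spare.
Finally, over $\mathbb R$ a solution can be isolated by fewer equations than unknowns \cite{cw}, so counting parameters does not prove the lower bound.

Our optimality results concern observation cost. We do not know whether the ratio $1+\eps$ can be reached in polynomial time when $r\ge2$.

\subsection{Preliminaries}

Throughout, $\F$ is $\mathbb R$ or $\mathbb C$, and $\M\in\F^{n\times n}$ has rank $r$ and is fixed before $\xi$ is drawn.
We call the rows and columns \emph{vertices}, write $V$ for the set of all $2n$ of them, and regard entries as edges of $K_{n,n}$.
A \emph{configuration} $y$ gives each vertex $v$ a vector $y_v\in\F^r$. It \emph{matches} the entry $ij$ if $y_i^{\top}y_j=\M_{ij}$.
We write $x$ for a configuration that matches every entry.
Any two such configurations differ by a change of basis, and our statements do not depend on the choice.

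Let $\overline\psi(\M)$ be the sparsity number of the column space, and put $s(\M)=\max\{\overline\psi(\M),\overline\psi(\M^\top)\}$.
We use it in this form:
\begin{center}
every proper subspace of $\F^r$ contains $x_v$ for at most $s(\M)$ rows and at most $s(\M)$ columns.
\end{center}
A generic matrix has $s(\M)=r-1$. A matrix whose row and column spaces have coherence at most $\mu$ has $s(\M)\le(1-1/(\mu r))n$.

An \emph{assignment} is a set of $2rn$ edges, each \emph{owned} by one of its endpoints, such that every vertex owns exactly $r$ edges.
Assignments are the bases of a transversal matroid, whose rank function we denote by $\operatorname{rk}$.
Thus $A(\chi)$ is the cost of a cheapest basis, and the greedy algorithm computes it.

The abbreviation w.h.p.\ means with probability tending to $1$ as $n\to\infty$, uniformly over the matrices under consideration, with all other parameters fixed.
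Let $G_c$ be the graph of edges with $\xi_{ij}\le c/n$. For fixed $c\geq 1$, the following hold w.h.p.
\begin{itemize}
\item[(F1)] Every set $T\subseteq V$ meets at most $\sqrt{Cn|T|}$ edges of $G_c$, where $C=C(c)$. Hence, for all $\gamma>0$ and $L$ there is $\gamma'>0$ such that at most $\gamma n$ vertices lie within distance $L$ of any set of at most $\gamma'n$ vertices.
\item[(F2)] For each fixed $L$, only $o(n)$ vertices lie on cycles of $G_c$ of length at most $L$. Hence every family of vertex-disjoint cycles has $o(n)$ members.
\item[(F3)] If $s(\M)\le\delta n$ with $\delta>0$ fixed, then at most $3rc^r\delta n$ vertices have $r$ neighbors in $G_c$ whose vectors are linearly dependent.
\item[(F4)] There is an assignment $B_0$ with $\sum_{e\in B_0}\xi_e^2\le C_0/n$, where $C_0=C_0(r)$. Hence any $\gamma n$ edges of $B_0$ cost at most $K\sqrt{C_0\gamma}$, and $A(\chi)\le A_0:=K\sqrt{2rC_0}$.
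\end{itemize}
Fact (F1) follows from $\sum_v\deg(v)^2=O(n)$ and Cauchy--Schwarz, and (F2) from the bounded expected number of short cycles.
For (F3), each side has at most $r\delta n^r$ dependent $r$-tuples, so a vertex is counted with probability at most $rc^r\delta$. These events are independent within each side.
For (F4), let each row take its $r$ entries of smallest $\xi_{ij}$ with $i+j$ even, let each column do the same with $i+j$ odd, and apply Chebyshev's inequality.
Also $A(\chi)\ge 2r^2-o(1)$ w.h.p., since this is the sum of the $2rn$ smallest $\xi_{ij}$.

\section{Main Results}

We start with an algorithm that solves only linear equations.
Once the vectors of $r$ independent vertices are known, the $r$ entries joining them to a vertex $v$ reveal $x_v$.
Solving vertices one after another in this way is standard, see \cite{rct}.
The algorithm grows a set of solved vertices as in bootstrap percolation \cite{jltv}.
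While this set is small, it can afford to take only vertices with unusually cheap edges.

\begin{algorithm}[H]
\caption*{\textbf{ERSP:} Exact recovery by seeding and pinning}
\textbf{Input:} $r$, $\xi$, and a parameter $\eta>0$. All draws below are uniform.
\begin{algorithmic}[1]
\STATE Put $b=\lceil\sqrt{\log n}\,\rceil$ and draw a set $X_0$ of $b$ rows.
\STATE Draw a set $X_1$ of $b$ columns among those $j$ with $\xi_{ij}\le n^{-1/(2b)}$ for all $i\in X_0$.
\STATE Observe the block $X_0\times X_1$, check that its rank is $r$, and factor it to obtain $x_v$ for $v\in X_0\cup X_1$.
\FOR{$k=1,2,\dots$ as long as $|X_{k-1}|<\eta n$}
\STATE Put $a=|X_k|$ and $p=(a/n)^{1/(2r)}/a$. An unused vertex \emph{qualifies} if it has $r$ edges to $X_k$ with $\xi_e\le p$ whose ends in $X_k$ have independent vectors.
\STATE Draw a set $X_{k+1}$ of $2a$ qualifying vertices. For each, observe $r$ such edges and solve for its vector.
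\ENDFOR
\STATE Pin every remaining vertex.
\end{algorithmic}
\textbf{Output:} the matrix $(x_i^\top x_j)$
\end{algorithm}

We call lines 1--6 \emph{seeding}, and the sets $X_k$ \emph{batches}.
The last two batches lie on opposite sides.
To \emph{pin} a vertex $v$, take the one of them opposite to $v$, choose in it a basis whose edges to $v$ have the least total $\xi$, observe these $r$ edges, and solve for $x_v$.
Vertices in batches count as already pinned.
If a step of seeding cannot be carried out, or one of the last two batches does not span $\F^r$, seeding \emph{fails} and we observe the whole matrix.

\begin{theorem}\label{thm:pin}
Fix $r$, $K$ and $\delta<1$. For every sufficiently small $\eta>0$ there is $C_1$ such that the following holds w.h.p.\ when $s(\M)\le\delta n$.
Seeding succeeds and costs at most $CK\eta^{1/(2r)}$, where $C$ depends only on $r$.
Afterwards, for every $T\subseteq V$, pinning $T$ costs at most $C_1\sqrt{|T|/n}$.
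\end{theorem}

\begin{proof}
The last two batches have between $\eta n$ and $4\eta n$ vertices each. So for small $\eta$, at least $n/2$ vertices on each side stay unused.
When $X_k$ has just been drawn, the values $\xi_e$ between $X_k$ and the unused vertices have not been examined.
Hence the unused vertices on the opposite side qualify independently and with equal probability, and $X_{k+1}$ is a uniform subset of them.
For the analysis, continue with uniform draws of unused vertices after a failure. Then each batch is a uniform subset of its side.

Put $\beta=(1-\delta)^r/2$, and call a batch \emph{good} if at least a fraction $\beta$ of its $r$-subsets are bases.
For a batch of size $a$, this fraction has mean at least $2\beta$.
Its variance is $O(r^2/a)$, because two independent random $r$-subsets of the batch are within total variation distance $O(r^2/a)$ of two independent random $r$-subsets of the side.
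By Chebyshev's inequality, all batches are good with probability $1-O(1/b)$.

About $\sqrt n$ columns are available in line 2. The block in line 3 has rank $r$ if $X_0$ and $X_1$ are good, and it costs $o(1)$.
If $X_k$ is good, a vertex qualifies with probability at least
\[
\beta\binom ar p^r(1-p)^a\ \ge\ \frac{\beta}{4r^r}\sqrt{a/n}.
\]
The expected number of qualifying vertices is therefore $\Omega(\sqrt{an})$, and it is at least $4a$ if $\eta$ is small.
By the Chernoff bound, the step fails with probability $e^{-\Omega(\sqrt n)}$.
It costs at most $2Krap=2Kr(a/n)^{1/(2r)}$. Summing this geometric series bounds the cost of seeding.

Let $Y$ be one of the last two batches. Condition on the process up to the draw of $Y$, and suppose that $Y$ is good.
Every basis has a vector outside any given proper subspace, so at least $\beta|Y|/r$ vectors of $Y$ lie outside that subspace.
For an unused vertex $v$ on the other side, let $\tau_v$ be the total $\xi$ of the edges that would pin $v$.
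For $t\leq 1$, the set of vertices of $Y$ joined to $v$ with $\xi_e\le t$ stochastically dominates a union of $r$ independent samples of rate $t/r$.
Until the span is $\F^r$, each sample enlarges it with probability at least $1-e^{-\beta\eta nt/r^2}$. Thus
\[
\Pr(\tau_v>rt)\le r e^{-\beta\eta nt/r^2}.
\]
The $\tau_v$ are independent, so w.h.p.\ $\sum_v\tau_v^2=O(1/n)$ for both choices of $Y$.
Cauchy--Schwarz now bounds $K\sum_{v\in T}\tau_v$ for all $T$ at once.
\end{proof}

\begin{corollary}\label{cor:poly}
$\mathbf{ERSP}$ recovers every matrix of rank at most $r$ with polynomially many arithmetic operations.
For fixed $r$, $K$, $\delta<1$ and small $\eta$, if $s(\M)\le\delta n$, then w.h.p.\ both its cost and the ratio of its cost to $\OPT(\M,\chi)$ are $O(1)$.
\end{corollary}

\begin{proof}
A factorization of a rank-$r$ block extends uniquely to the whole matrix, and every later vector is forced by $r$ independent linear equations. This proves correctness.
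Theorem~\ref{thm:pin} with $T=V$ bounds the cost.
A set that determines $\M$ contains an entry of every row, so $\OPT\ge\sum_i\min_j\xi_{ij}=1-o(1)$.
\end{proof}

\subsection{Exact Recovery at the Optimal Cost}

\textbf{Problem:} For the costs \eqref{eq:model}, recover $\M$ while paying almost no more than $\OPT(\M,\chi)$.

\medskip\noindent
\textbf{Solution:} We observe a cheapest assignment. It has as many equations as unknowns and may have many solutions.
By Theorem~\ref{thm:pin}, pinning a small fraction of the vertices costs very little, and we show that this is enough to remove all the wrong solutions.

In a directed graph, call a vertex \emph{deep} if it is the end of a directed path through $L+1$ distinct vertices.

\begin{algorithm}[H]
\caption*{\textbf{ERAP:} Exact recovery by assignment and pinning}
\textbf{Input:} $r$, $\xi$, $\chi$, and parameters $\eta,c,L$
\begin{algorithmic}[1]
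\STATE Run the seeding of $\mathbf{ERSP}$.
\STATE Observe a cheapest assignment $B$. Direct each edge away from its owner, and put $B'=B\cap G_c$.
\STATE Let $P_1$ be a smallest set from which every deep vertex of $B'$ can be reached in at most $L$ steps of $B'$.
\STATE Let $P$ consist of $P_1$ and the owners of the edges in $B\setminus B'$. Pin $P$.
\WHILE{two distinct configurations match $B$ and agree with $x$ on all pinned vertices}
\STATE Pin a vertex $v$ at which they differ. Let $y$ be one of the two with $y_v\ne x_v$.
\STATE Starting from $v$, pin all $B$-neighbors of each vertex at which $y$ is found to differ from $x$.
\ENDWHILE
\end{algorithmic}
\textbf{Output:} the matrix given by the only remaining configuration
\end{algorithm}

Line 5 asks about the solutions of a system of quadratic equations. It is decidable, but we claim no polynomial running time.

\begin{theorem}\label{thm:main}
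For all $r$, $K$ and $\eps>0$ there are $\delta>0$ and parameters $\eta,c,L$ with the following property.
$\mathbf{ERAP}$ recovers every matrix of rank at most $r$. If $\M$ has rank $r$ and $s(\M)\le\delta n$, then w.h.p.
\[
A(\chi)-\eps\ \le\ \OPT(\M,\chi)\ \le\ \mathrm{cost}(\mathbf{ERAP})\ \le\ A(\chi)+\eps .
\]
\end{theorem}

Since $A(\chi)\ge2r^2-o(1)$, the algorithm is within a factor $1+O(\eps)$ of the optimum on each such matrix.
The next three paragraphs prove correctness, the upper bound and the lower bound.

\paragraph{Correctness:}
Suppose seeding succeeds. Each pass of the loop pins a new vertex, so the loop ends.
Any matrix of rank at most $r$ with the observed entries has a factorization extending that of the block $X_0\times X_1$.
This factorization agrees with $x$ on all pinned vertices and matches $B$, so it equals $x$.
Hence the observed entries determine $\M$, which also gives the middle inequality.

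\paragraph{Cost:}
We first describe how a wrong configuration $y$ can match many entries.
For $g\in GL_r(\F)$, define the \emph{cluster}
\[
\mathcal C_g=\{\text{rows }i: y_i=g^\top x_i\}\cup\{\text{columns }j: y_j=g^{-1}x_j\}.
\]
An entry with both ends in one cluster is matched, and we say that it lies \emph{inside} the cluster.
The cluster $\mathcal C_I$ is the set of vertices at which $y$ is correct.
For $g\ne h$, the clusters $\mathcal C_g$ and $\mathcal C_h$ share at most $s(\M)$ rows and $s(\M)$ columns, because the shared vectors on each side lie in the kernel of a nonzero matrix.
The \emph{width} of a cluster is the smaller of its numbers of rows and columns, divided by $n$.

The next lemma rests on the known principle that dense point--hyperplane incidence graphs contain large rectangles \cite{as}. We prove the form we need.

\begin{lemma}\label{lem:cluster}
For every $\alpha\in(0,1)$ there is $\theta(\alpha)>0$, depending also on $r$, such that the following holds when $s(\M)<\theta(\alpha)n$.
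Every configuration matches at most $\alpha n^2$ entries that lie inside no cluster of width at least $\theta(\alpha)$.
\end{lemma}

\begin{proof}
Put $\kappa=\alpha2^{-2r-2}$ and $\theta=\kappa^{2r+1}/(2r+1)$.
Let $Z$ be the set of entries in question, and suppose $|Z|>\alpha n^2$.
Then at least $\alpha n/2$ columns $j$ have $|N_j|\ge\alpha n/2$, where $N_j=\{i:ij\in Z\}$.
Put $p_i=(x_i,y_i)\in\F^{2r}$. The entry $ij$ is matched exactly when $p_i^\top(x_j,-y_j)=0$.

For each such column, choose a subspace $H_j$ of the least dimension $d$ that contains $p_i$ for at least $2^{d-2r}|N_j|$ rows $i\in N_j$. The whole space is a candidate.
By minimality, a proper subspace of $H_j$ contains fewer than half of these vectors.
So at least $(\kappa n)^d$ ordered $d$-tuples from $N_j$ give bases of $H_j$.
There are only $n^d$ tuples of rows, so at most $\kappa^{-d}$ different subspaces of dimension $d$ occur.
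Hence one subspace $H$ equals $H_j$ for at least $\theta n$ columns.

For each of these columns, $H$ is spanned by vectors $p_i$ of matched rows. So the column is matched with every row that has $p_i\in H$.
We obtain a matched rectangle with both sides at least $\theta n$ that contains an entry of $Z$.
Since $\theta n>s(\M)$, this submatrix of $\M$ has rank $r$, and its two factorizations $x$ and $y$ differ by some $g\in GL_r(\F)$.
The rectangle therefore lies inside a cluster of width at least $\theta$, a contradiction.
\end{proof}

The second lemma says that a point which satisfies few equations of a large family cannot satisfy many more random equations than there are unknowns.
The counting is in the spirit of bounds on zero patterns \cite{heintz,rbg}.
We use B\'ezout's inequality \cite{heintz}: if an irreducible affine variety of degree $d$ is cut by a polynomial of degree at most $2$, the degrees of the resulting components sum to at most $2d$.

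\begin{lemma}\label{lem:bezout}
Fix a set $\mathcal E$ of entries and polynomials $f_e$, $e\in\mathcal E$, of degree at most $2$ on $\mathbb C^D$.
Call $z\in\mathbb C^D$ \emph{thin} if $f_e(z)=0$ for at most $\alpha n^2$ entries $e\in\mathcal E$.
For an integer $k\ge1$, the probability that some thin point has $f_e(z)=0$ for at least $D+k$ edges $e\in\mathcal E\cap G_c$ is at most
\[
e^{2cn}\,(e\alpha cn/k)^k .
\]
\end{lemma}

\begin{proof}
Suppose $z$ is such a point. Start with $X=\mathbb C^D$, and scan those edges in a fixed order of $\mathcal E$.
Whenever $f_e$ does not vanish identically on $X$, replace $X$ by an irreducible component of $X\cap\{f_e=0\}$ that contains $z$.
Each replacement lowers the dimension, so the set $S$ of edges that cause one has at most $D$ elements.

Let $Z(X)$ be the set of $e\in\mathcal E$ for which $f_e$ vanishes identically on the final $X$.
It has at most $\alpha n^2$ elements, because $z\in X$. It contains at least $k$ edges of $G_c$ outside $S$.
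By B\'ezout's inequality, a given $S$ can lead to at most $2^{|S|}$ varieties $X$.
A union bound gives probability at most
\[
\sum_{S}\Big(\frac{2c}n\Big)^{|S|}\binom{\lfloor\alpha n^2\rfloor}{k}\Big(\frac cn\Big)^k\le e^{2cn}(e\alpha cn/k)^k.\qedhere
\]
\end{proof}

We now combine the two lemmas. The edges owned by wrong vertices use up all the freedom of a configuration, so almost no correct vertex can own an edge to a wrong one.

\begin{lemma}\label{lem:surplus}
For all $c\ge1$ and $\sigma>0$ there is $\delta>0$ such that the following holds w.h.p.\ when $s(\M)\le\delta n$.
Let $y$ be any configuration and $Q=\{v:y_v\ne x_v\}$.
Let $B'$ be any set of edges of $G_c$ matched by $y$, each given one direction, such that every vertex of $Q$ has out-degree $r$.
Then at most $\sigma n$ edges of $B'$ go from $V\setminus Q$ to $Q$.
\end{lemma}

\begin{proof}
We will take a union bound over the ways of distributing vertices among wide clusters.
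To afford it we need a gap between wide and narrow clusters, which we find by pigeonholing over scales, as in strong regularity lemmas \cite{afks}.

By (F1), choose an integer $J$ such that any $3n/J$ vertices meet at most $\sigma n/2$ edges of $G_c$.
Start with $\theta_0=1$. Given $\theta_l$, put $m_l=\lceil2/\theta_l\rceil$, choose $\alpha_l\in(0,1)$ with
\begin{equation}\label{eq:alpha}
(m_l+2)^2\,e^{2c}\,(4e\alpha_lc/\sigma)^{\sigma/4}\le\tfrac12,
\end{equation}
and put $\theta_{l+1}=\min\{\theta_l/2,\theta(\alpha_l)\}$.
Choose $\delta<\theta_J$ with $m_J^2\delta\le1/J$.

\emph{Labelling the vertices.}
For $l\le J$, fewer than $m_l$ clusters have width at least $\theta_l$, since $m_l$ of them would cover at least $2n-\binom{m_l}2\delta n>n$ rows.
Call a cluster \emph{listed} if it is $\mathcal C_I$ or has width at least $\theta_J$.
At most $m_J^2\delta n\le n/J$ vertices lie in two or more listed clusters.
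For $0\le l<J$, let band $l$ consist of the vertices that lie in exactly one listed cluster, where this cluster is not $\mathcal C_I$ and has width in $[\theta_{l+1},\theta_l)$.
The bands are disjoint, so some band $l$ has at most $2n/J$ vertices.

Label as \emph{deleted} the vertices of this band and those in two or more listed clusters. There are at most $3n/J$ of them.
If another vertex lies in $\mathcal C_I$ or in a cluster of width at least $\theta_l$, label it with the number of that cluster, from $1$ to $m_l$.
Label the remaining vertices \emph{free}, and let $W$ be their set.

\emph{The union bound.}
Fix $l$ and one of the at most $(m_l+2)^{2n}$ labellings.
Let $\mathcal E$ consist of the entries that have no deleted end and whose ends do not carry the same number.
As unknowns take the vectors $y_v$ for $v\in W$ and two $r\times r$ matrices $g_a,h_a$ for each number $a$.
For rows and columns numbered $a$, substitute $y_i=g_a^\top x_i$ and $y_j=h_ax_j$.
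Then $f_{ij}=y_i^\top y_j-\M_{ij}$, $ij\in\mathcal E$, are polynomials of degree at most $2$ in $D=r|W|+2r^2m_l$ unknowns, and they depend only on the labelling.
Apply Lemma~\ref{lem:bezout} with $\alpha_l$ and $k=\lceil\sigma n/4\rceil$.
By \eqref{eq:alpha}, with probability at least $1-J2^{-n}$, for every $l$ and every labelling each thin point satisfies fewer than $D+k$ of the equations from $\mathcal E\cap G_c$.

\emph{Counting edges.}
Take the labelling produced by $y$.
No entry of $\mathcal E$ lies inside a cluster of width at least $\theta_{l+1}$, since its ends would then be deleted or carry the same number.
By Lemma~\ref{lem:cluster}, $y$ gives a thin point.
Let $\Lambda$ be the set of edges of $B'$ from $V\setminus Q=\mathcal C_I$ to $Q$.
Since $W\subseteq Q$, the $r|W|$ edges directed out of vertices of $W$ are distinct from those of $\Lambda$.
All these edges are matched, and they belong to $\mathcal E$ unless they have a deleted end. Therefore
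\[
r|W|+|\Lambda|-\sigma n/2\ <\ r|W|+2r^2m_l+k ,
\]
which gives $|\Lambda|\le\sigma n$ for large $n$.
\end{proof}

\begin{lemma}\label{lem:small}
For all $c\ge1$, $L$ and $\gamma>0$ there is $\delta>0$ such that the following holds w.h.p.\ when $s(\M)\le\delta n$.
Let $B$ and $P$ be as in $\mathbf{ERAP}$, and let $y$ match $B$ and agree with $x$ on $P$.
Then $Q=\{v:y_v\ne x_v\}$ and its neighbors in $G_c$ together number at most $\gamma n$.
\end{lemma}

\begin{proof}
As $Q\cap P=\emptyset$, each vertex of $Q$ has out-degree $r$ in $B'$, and Lemma~\ref{lem:surplus} applies.
Let $S$ consist of the heads of edges of $B'$ from $V\setminus Q$ to $Q$, the vertices on cycles of $G_c$ of length at most $L$, and the vertices counted in (F3).
Then $|S|\le(\sigma+3rc^r\delta+o(1))n$.

A vertex $v\in Q\setminus S$ has an out-neighbor in $Q$. Otherwise $y_v^\top x_u=x_v^\top x_u$ would hold for $r$ independent vectors $x_u$, forcing $y_v=x_v$.
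Starting at any vertex of $Q$, follow out-neighbors in $Q$ for $L$ steps or until $S$ is reached.
If $S$ is not reached, then no vertex repeats, and the walk ends at a deep vertex $u\in Q$.
Some directed path of length at most $L$ leads from $P$ to $u$. It starts outside $Q$ and ends in $Q$, so it contains a vertex of $S$.

Thus all of $Q$ lies within distance $2L$ of $S$. The claim follows from (F1), if we choose $\sigma$ and then $\delta$ small enough.
\end{proof}

We can now bound the cost.
Apply Theorem~\ref{thm:pin} with $\delta=1/2$, and choose $\eta$ so that seeding costs at most $\eps/2$.
Choose $\gamma>0$ with $C_1\sqrt{3\gamma}\le\eps/2$, then an integer $L\ge16/\gamma^2$ and $c\ge\max\{1,A_0/\gamma\}$.
Finally take $\delta\le1/2$ from Lemma~\ref{lem:small}.
Since $B$ costs $A(\chi)$, it suffices to show that at most $3\gamma n$ vertices are pinned after seeding.

Each edge of $B\setminus B'$ costs more than $c/n$, so these edges have at most $A_0n/c\le\gamma n$ owners.

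To bound $P_1$, mark each vertex independently with probability $L^{-1/2}$, and add every deep vertex that cannot be reached from a mark in at most $L$ steps.
The resulting set has expected size at most $2n(L^{-1/2}+e^{-\sqrt L})\le4n/\sqrt L$. Hence $|P_1|\le\gamma n$.

It remains to consider the loop. Let $y^t$ be the configuration chosen in pass $t$, and let $Q_t$ be the component containing $v$ of the subgraph of $B$ induced by $\{u:y^t_u\ne x_u\}$.
Pass $t$ pins $Q_t$ and its $B$-neighbors.
Later configurations are correct on these vertices, so the sets $Q_t$ are disjoint and no edge of $B$ joins two of them.
Define $y$ to equal $y^t$ on each $Q_t$ and $x$ elsewhere.
On the ends of any edge of $B$, this configuration coincides with $x$ or with a single $y^t$. So it matches $B$, and it agrees with $x$ on $P$.
By Lemma~\ref{lem:small}, $\bigcup_tQ_t$ and its neighbors in $G_c$ number at most $\gamma n$.
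Any other $B$-neighbor of $Q_t$ owns an edge of $B\setminus B'$ and was pinned in line 4.
This proves $\mathrm{cost}(\mathbf{ERAP})\le A(\chi)+\eps$.

\paragraph{Optimality:}
Say that $\Omega$ \emph{isolates} $\M$ if no other matrix of rank at most $r$ in some neighborhood of $\M$ agrees with it on $\Omega$.
We prove $\chi(\Omega)\ge A(\chi)-\eps$ for every isolating set.
Nearby matrices of rank $r$ have sparsity number at most $s(\M)$. So the bound also applies to algorithms that are told the sparsity number, as in \cite{ram}.

A real solution can be isolated by too few equations only if their gradients are dependent. In rigidity theory such a dependence is called a stress \cite{cw}.
We show that in $G_c$ stresses need almost $r$ edges per vertex, and therefore save almost nothing.

\begin{lemma}\label{lem:stress}
For all $c\ge1$ and $\gamma>0$ there is $\delta>0$ such that the following holds w.h.p.\ when $s(\M)\le\delta n$.
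Let $T\subseteq V$, and for each $v\in T$ let $E_v$ be a nonempty set of edges of $G_c$ at $v$.
Suppose that nonzero scalars $\omega_e$, $e\in E=\bigcup_vE_v$, satisfy
\begin{equation}\label{eq:stress}
\sum_{vu\in E_v}\omega_{vu}\,x_u=0\qquad\text{for every }v\in T.
\end{equation}
Then $|E|\ge r|T|-\gamma n$.
\end{lemma}

\begin{proof}
We first order most of $T$ so that every equation involves a new edge.
Join $v,u\in T$ when $vu\in E_v\cap E_u$, and call an edge \emph{private} if it lies in only one set $E_v$.
In each component choose a spanning tree, rooted if possible at a vertex $v$ with a private edge in $E_v$.
A component without private edges either contains a cycle or is a tree with a leaf. In the second case, \eqref{eq:stress} at the leaf shows that the component has a vertex with $x_u=0$.
By (F2) there are at most $2\delta n+o(n)$ components without private edges. Discard their roots.
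Put $m=\lceil8r/\gamma\rceil$, and also discard the vertices whose depth lies in the least common residue class modulo $m$. There are at most $2n/m$ of these.

Let $T'$ be the set of remaining vertices. The trees have fallen into pieces of height less than $m$.
Order $T'$ by decreasing depth within the pieces, breaking ties by index.
Every $v\in T'$ has an edge in $E_v$ that lies in no earlier set: the edge to its parent, or its private edge if it is a root.
Call this the \emph{last} edge of $v$.

Process $T'$ in this order, keeping the linear space of all weightings of the edges seen so far that satisfy the equations seen so far.
At $v$, first add free weights for the new edges of $E_v$ other than the last one.
Let $H_v\subseteq\F^r$ be the subspace of values that the sum in \eqref{eq:stress}, without its last edge, takes on this space.
The last edge $vu$ has $\omega_{vu}\ne0$, so $x_u\in H_v$.
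If $H_v=\F^r$, the equation at $v$ lowers the dimension by $r$. Otherwise call $v$ \emph{accidental}.
The final dimension is nonnegative, so if $a$ vertices are accidental,
\begin{equation}\label{eq:dim}
|E|\ge r(|T'|-a).
\end{equation}

We bound $a$ by a first moment computation.
There are at most $(2m+1)^{2n}$ choices of $T'$, the depths within pieces, and the accidental vertices. These choices fix the order.
For each $v$ in turn, choose its new edges other than the last, and then its last edge. For each new edge, also record whether it belongs to the set of its other endpoint.
This determines the sets $E_v$, and $H_v$ is determined before the last edge of $v$ is chosen.
Each new edge lies in $G_c$ with probability $c/n$, so the choices at $v$ contribute a factor of at most $(1+2c/n)^n\cdot2c\le2ce^{2c}$.
If $v$ is accidental, its last edge has at most $\delta n$ possible ends, which gives a further factor $\delta$.
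Hence the probability that any such system has $a\ge\gamma n/(2r)$ is at most
\[
\big((2m+1)\,2ce^{2c}\big)^{2n}\,\delta^{\gamma n/(2r)} .
\]
This tends to $0$ when $\delta$ is small. If also $\delta\le\gamma/(16r)$, then \eqref{eq:dim} gives the claim.
\end{proof}

For the lower bound, choose $\gamma>0$ with $K\sqrt{(2r+2)C_0\gamma}\le\eps$, then $c\ge\max\{1,A_0/\gamma\}$, and decrease $\delta$ so that Lemma~\ref{lem:stress} holds.
Let $\Omega$ isolate $\M$. We may assume $\chi(\Omega)\le A_0$, so at most $\gamma n$ edges of $\Omega$ lie outside $G_c$.
We claim that
\begin{equation}\label{eq:hall}
\text{every }Q\subseteq V\text{ meets at least }r|Q|-(2r+2)\gamma n\text{ edges of }\Omega .
\end{equation}

Fix $r$ rows with independent vectors. Remove them from $Q$, together with the ends of the edges of $\Omega\setminus G_c$, and call the result $Q_0$.
Given $Q_t$, consider the equations $y_i^\top y_j=\M_{ij}$ for the edges of $\Omega$ that meet $Q_t$, with unknowns $y_v$ for $v\in Q_t$ and with $y=x$ elsewhere.
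If their gradients at $x$ are dependent, take a dependence $\omega$ with support $E^t$.
Let $T_t$ be the set of vertices of $Q_t$ that meet $E^t$, and put $Q_{t+1}=Q_t\setminus T_t$.
For $v\in T_t$, let $E_v$ be the set of edges of $E^t$ at $v$. The dependence says exactly that \eqref{eq:stress} holds.
No edge of $E^t$ meets $Q_{t+1}$, so the sets $E^t$ are disjoint.
Lemma~\ref{lem:stress}, applied to all steps together, gives $\sum_t|E^t|\ge r\sum_t|T_t|-\gamma n$.

The process ends with a set $Q_*$, possibly empty, whose equations have independent gradients.
If there were fewer than $r|Q_*|$ of them, the implicit function theorem would give solutions $y\ne x$ arbitrarily close to $x$.
Each agrees with $x$ on $r$ independent rows, so it represents a matrix other than $\M$. This contradicts isolation.
Thus $Q_0$ meets at least $r|Q_0|-\gamma n$ edges of $\Omega$. Since $|Q_0|\ge|Q|-2\gamma n-r$, we obtain \eqref{eq:hall} for large $n$.

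By \eqref{eq:hall} and the defect form of Hall's theorem, $\operatorname{rk}(\Omega)\ge2rn-(2r+2)\gamma n$.
Extend a maximal independent subset of $\Omega$ to an assignment with edges of $B_0$.
By (F4) the added edges cost at most $\eps$. Hence $A(\chi)\le\chi(\Omega)+\eps$, and Theorem~\ref{thm:main} is proved. \qed

\subsection{Identically Distributed Costs}

\textbf{Problem:} Find the limit of $\OPT(\M,\chi)$ when $\chi=\xi$.

\medskip\noindent
\textbf{Solution:} By Theorem~\ref{thm:main}, it is enough to evaluate a random assignment problem.
Let $\pi_k(\lambda)$ be the probability that a Poisson variable of mean $\lambda$ is at least $k$, and define
\[
d_r(t)=\max_{0\le\lambda\le t}\Big[\,2r\big(1-\pi_{r+1}(\lambda)\big)-t\big(1-\pi_r(\lambda)^2\big)\Big],
\qquad
\gamma_r=\int_0^\infty d_r(t)\,dt .
\]

\begin{theorem}\label{thm:limit}
Let $\M_n\in\F^{n\times n}$ have rank $r$. If $s(\M_n)=o(n)$, then $\OPT(\M_n,\xi)\to\gamma_r$ in probability.
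For $\F=\mathbb C$ the converse also holds.
\end{theorem}

\begin{proof}[Proof of the limit]
We use two published results.
Lelarge \cite[Theorem 2, with $h=2$, $\ell=1$, $k=r$]{lelarge} considers a uniformly random graph with $2n$ vertices and $\lfloor tn\rfloor$ edges.
He shows that the largest number of edges that can be given to one of their endpoints, with no vertex receiving more than $r$, is $(2r-d_r(t)+o(1))n$.
Bordenave, Lelarge and Salez \cite[Theorem 1]{bls} show that along any locally weakly convergent sequence of graphs, the matching number divided by the number of vertices converges to a value that depends only on the limit.

The number in Lelarge's theorem is the matching number of the graph that joins each edge to $r$ copies of each of its endpoints. The same construction applied to $G_t$ gives $\operatorname{rk}(G_t)$.
Both random graphs converge locally to the Poisson Galton--Watson tree of mean $t$, so the two auxiliary graphs have the same local limit. Hence, for each fixed $t>0$,
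\begin{equation}\label{eq:rank}
\big(2rn-\operatorname{rk}(G_t)\big)/n\to d_r(t)\quad\text{in probability.}
\end{equation}

The greedy basis has exactly $2rn-\operatorname{rk}(G_t)$ edges outside $G_t$, so
\[
A(\xi)=\int_0^\infty\frac{2rn-\operatorname{rk}(G_t)}{n}\,dt .
\]
The integrand is at most $|B_0\setminus G_t|/n$. By (F4), the range $t\ge t_0$ contributes at most $(n/t_0)\sum_{e\in B_0}\xi_e^2\le C_0/t_0$.
On $[0,t_0]$ we use \eqref{eq:rank} and bounded convergence.
Thus $A(\xi)\to\gamma_r$, and Theorem~\ref{thm:main} gives the same limit for $\OPT$.
\end{proof}

The function $d_r/2$ is also the integrand that gives the cost of $r$ disjoint spanning trees in a randomly weighted $K_n$, evaluated for $r=1$ by Frieze \cite{frieze} and for $r=2$ by Frieze and Johansson \cite{fj}.
Their values give $\gamma_1=2\zeta(3)$ and $\gamma_2=2\times4.1704288\ldots$.

\paragraph{Tightness:}
We now prove the converse in Theorem~\ref{thm:limit}.
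Let $\F=\mathbb C$, and suppose that $s(\M_n)\ge\sigma n$ along a subsequence, for some $\sigma\in(0,1)$.
After transposing if necessary, a hyperplane $H$ contains the vectors of at least $\sigma n$ rows.
Let $\Omega$ determine $\M_n$. We bound $|\Omega\setminus G_t|$ from below in two ways.

First, a complex system with fewer equations than unknowns has no isolated solution.
Fixing $r$ independent rows as before, we see that every $Q\subseteq V$ meets at least $r|Q|-r^2$ edges of $\Omega$.
So $\operatorname{rk}(\Omega)\ge2rn-r^2$, and \eqref{eq:rank} gives $|\Omega\setminus G_t|\ge(d_r(t)-o(1))n$.

Second, each column has an entry of $\Omega$ in a row whose vector is outside $H$. Otherwise its vector could be moved along the annihilator of $H$.
W.h.p.\ at least $(e^{-(1-\sigma)t}-o(1))n$ columns have no edge of $G_t$ to such a row, and each of them contributes an edge to $\Omega\setminus G_t$.

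Both bounds hold for all $\Omega$ at once, and $|\Omega\setminus G_t|$ decreases with $t$. Integrating, w.h.p.
\[
\OPT(\M_n,\xi)\ \ge\ \int_0^\infty\max\{d_r(t),\,e^{-(1-\sigma)t}\}\,dt-o(1).
\]
It remains to check that this integral exceeds $\gamma_r$.
Since $1-\pi_{r+1}(\lambda)\le(1+\lambda/r)(1-\pi_r(\lambda))$, the bracket defining $d_r(t)$ is at most
\[
\big(2r+2\lambda-t(1+\pi_r(\lambda))\big)\big(1-\pi_r(\lambda)\big).
\]
If this is positive, then $\lambda>t/2-r$. For large $t$ it follows that $t(1-\pi_r(\lambda))\le1$, and then positivity forces $\lambda\ge t-r-1$.
Therefore $d_r(t)\le2r\big(1-\pi_{r+1}(t-r-1)\big)=O(t^re^{-t})$, which is smaller than $e^{-(1-\sigma)t}$ for all large $t$.
So $\OPT(\M_n,\xi)$ stays bounded away from $\gamma_r$ along the subsequence. \qed

\end{document}
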